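\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=31mm,right=31mm,top=33mm,bottom=20mm]{geometry}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\tilde{\pi}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the price of unbiased updates in incentive-compatible online learning with bandit feedback:\\ Regret lower bounds for every tuning of WSU-UX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
WSU-UX is a truthful bandit algorithm for learning from $K$ reputation-seeking experts over $T$ rounds. Mortazavi, Lin and Mehta proved that, with two experts and constant hyperparameters, its regret is $\Omega(T^{2/3})$. We strengthen this theorem in three ways. First, the best regret with constant hyperparameters is of order exactly $\min\{T,(K\ln K)^{1/3}T^{2/3}\}$ for all $2\le K\le T$. Second, for $K\ge3$, a lower bound of order $K^{1/3}T^{2/3}$, up to logarithmic factors, holds even if the learning rate, the exploration rate and the unbiased loss estimator are chosen anew in each round from the history. When the exploration rates are set in advance, we find the exact order, $\min\{T,(KT^2\ln^2K/\ln T)^{1/3}\}$. It is attained by an increasing learning rate, and it is $o(T^{2/3})$ for fixed $K$. Third, if $K\ge3$ and the horizon is unknown, no such tuning has regret $O(T^\alpha)$ for any $\alpha<1$. All lower bounds use an oblivious adversary.
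\end{abstract}

\section{Introduction}

A learner who follows the advice of experts also ranks them, and an expert who cares about its rank may misreport its belief. \citet{roughgarden2017} studied this problem for experts who value their unnormalized weight. \citet{freeman2020} considered experts who value their probability of being selected in the next round. They introduced the Weighted-Score Update (WSU), which is \emph{incentive-compatible}: an honest report is a best response. Its bandit version, WSU-UX, applies the update to importance-weighted loss estimates and mixes in uniform exploration. It has regret $O((K\ln K)^{1/3}T^{2/3})$.

\citet{mortazavi2024} showed that the exponent $2/3$ is real. For two experts and any constant learning rate $\eta$ and exploration rate $\gamma$ allowed by \citet{freeman2020}, some loss sequence forces regret $\Omega(T^{2/3})$. Soon afterwards, \citet{zimmert2024} obtained incentive-compatible algorithms with regret of order $\sqrt{KT}$, up to logarithmic factors. One of them adds a bias to the estimates of WSU-UX, and the others change the geometry of the update. Truthfulness for experts who look further ahead was studied by \citet{komiyama2025}.

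These results do not say whether the update had to be changed. The known lower bound does not grow with $K$, and it does not cover time-varying rates or other unbiased estimators. The latter omission matters. With two experts, one of the algorithms of \citet{zimmert2024} is just WSU-UX with history-dependent rates (Section~\ref{sec:existing}), and its regret is $O(\sqrt{T\ln T})$.

\paragraph{Main question}
How small can the regret of WSU-UX be, as a function of $K$ and $T$, if we may tune it in any way that keeps its update unbiased?

\paragraph{Contribution}
For $2\le K\le T$, write
\[
\rho=(K\ln K)^{1/3}T^{2/3},\qquad \lambda=\frac{\ln K}{\ln T}\in(0,1].
\]
We prove the following bounds on the best worst-case regret. They hold up to absolute constants and are capped at $T$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Learning rate & Exploration rate & Experts & Lower bound & Upper bound\\
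\midrule
constant & constant & $K\ge2$ & $\rho$ & $\rho$ \citep{freeman2020}\\
set in advance & set in advance & $K\ge2$ & $\lambda^{1/3}\rho$ & $\lambda^{1/3}\rho$\\
history-dependent & set in advance & $K\ge3$ & $\lambda^{1/3}\rho$ & $\lambda^{1/3}\rho$\\
history-dependent & history-dependent & $K\ge3$ & $\lambda^{2/3}\rho$ & $\lambda^{1/3}\rho$\\
\bottomrule
\end{tabular}
\end{center}
The first row sharpens the theorem of \citet{mortazavi2024}. The other rows allow every unbiased estimator. They show that a third expert rules out any polynomial gain from adaptive tuning. In the last row a gap of $(\ln T/\ln K)^{1/3}$ remains, and we do not know which bound is tight. We also prove that, without knowledge of the horizon, the regret exponent for $K\ge3$ jumps from $2/3$ to $1$.

Our proof for constant hyperparameters uses the two-phase construction and the second-order inequality of \citet{mortazavi2024}, with a short inverse-moment bound in place of their concentration argument. The other lower bounds need a different method. The idea that an increasing learning rate yields a negative regret term is due to \citet{bubeck2017} and \citet{agarwal2017}. Our result for unknown horizons is related to that of \citet{orabona2018}, who showed that mirror descent with standard decreasing learning rates can have linear regret; see also \citet{fang2022}. Ours covers every history-dependent choice of rates for WSU-UX.

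\section{Model and preliminaries}

\subsection{Problem setting}

Outcomes $o_t\in\{0,1\}$ and beliefs $\beta_{t,i}\in[0,1]$ are fixed before play starts. In round $t$ the learner draws an expert (or arm) $I_t\sim\tp_t$, receives its report, observes $o_t$, and pays the squared error of the report. Our lower bounds are proved with honest experts, so in particular they apply to incentive-compatible algorithms. The loss of arm $i$ is then $\ell_{t,i}=(\beta_{t,i}-o_t)^2$. Every sequence of vectors $\ell_t\in[0,1]^K$ arises by taking $o_t=0$ and $\beta_{t,i}=\sqrt{\ell_{t,i}}$, in which case the learner's observation is equivalent to $\ell_{t,I_t}$. We therefore work with losses directly.

\begin{definition}
The \emph{worst-case regret} of an algorithm is
\[
\R_T=\sup_{\ell_1,\dots,\ell_T\in[0,1]^K}\ \max_{i\in[K]}\ \E\sum_{t=1}^T\bigl(\ip{\tp_t}{\ell_t}-\ell_{t,i}\bigr).
\]
\end{definition}

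By padding with zero losses and by averaging, $\R_T$ also bounds the expected regret against a fixed arm on a shorter sequence, or on a sequence drawn at random in advance. We write $\pi(S)=\sum_{i\in S}\pi_i$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, which we do not optimize.

\subsection{Preliminaries}

WSU-UX starts from the uniform distribution $\pi_1$. With learning rate $\eta_t$ and exploration rate $\gamma_t$, it uses
\begin{equation}\label{eq:wsu}
\tp_{t,i}=(1-\gamma_t)\pi_{t,i}+\frac{\gamma_t}{K},\qquad
\hat\ell_{t,i}=\frac{\ell_{t,i}\mathbf 1[I_t=i]}{\tp_{t,i}},\qquad
\pi_{t+1,i}=\pi_{t,i}\bigl(1-\eta_t(\hat\ell_{t,i}-\ip{\pi_t}{\hat\ell_t})\bigr).
\end{equation}
The weights remain a probability vector if $\eta_t\le\gamma_t/K$. The next definition keeps only the sampling rule and the mean of the update.

\begin{definition}\label{def:class}
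An \emph{unbiased WSU algorithm} starts from the uniform distribution $\pi_1$. In round $t$, using its past observations and a private random seed, it chooses $\eta_t\ge0$, $\gamma_t\in[0,1]$, and a map $G_t$ from $[K]\times[0,1]$ to the probability simplex. It draws $I_t\sim\tp_t$, with $\tp_t$ as in \eqref{eq:wsu}, and sets $\pi_{t+1}=G_t(I_t,\ell_{t,I_t})$. We require
\[
\sum_{j}\tp_{t,j}\,G_t(j,v_j)_i=\pi_{t,i}\bigl(1-\eta_t(v_i-\ip{\pi_t}{v})\bigr)
\qquad\text{for all }v\in[0,1]^K,\ i\in[K].
\]
A sequence of rates is \emph{scheduled} if it is deterministic.
\end{definition}

This includes \eqref{eq:wsu} with any unbiased estimator in place of $\hat\ell_t$, as long as the weights stay nonnegative. No relation between $\eta_t$ and $\gamma_t$ is imposed.

Let $\F_t$ be generated by the seed and the observations before round $t$, and let $\E_t=\E[\,\cdot\mid\F_t]$. Suppose that $\ell_t$ is independent of $\F_t$ with mean $\mu$, and that all arms in a set $S$ have mean loss $\mu_S$. Then
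\begin{equation}\label{eq:mean}
\E_t\,\pi_{t+1}(S)=\pi_t(S)\bigl(1+\eta_t(\ip{\pi_t}{\mu}-\mu_S)\bigr).
\end{equation}
In particular, $\pi_t(S)$ is a supermartingale while the arms in $S$ have loss $1$.

We use three elementary bounds throughout:
\begin{equation}\label{eq:basic}
\R_T\ge\tfrac12,\qquad
\sum_{t=1}^T\gamma_t\le2\R_T\ \text{ if $(\gamma_t)$ is scheduled},\qquad
\lambda T\gtrsim\min\{T,\rho\}.
\end{equation}
For the first two, give one arm loss $0$ and all others loss $1$. For the third, $\lambda\ge1/2$ if $K\ge\sqrt T$, and otherwise $\rho\le T^{5/6}\ln^{1/3}T\lesssim T/\ln T$.

\subsection{Existing bandit results}\label{sec:existing}

\citet{freeman2020} take constant $\eta,\gamma\in(0,1/2)$ with $\eta K/\gamma\le1/2$ and prove $\R_T\lesssim \ln K/\eta+\gamma T+\eta KT/\gamma$. Under the same restrictions, \citet{mortazavi2024} prove $\R_T=\Omega(T^{2/3})$ for $K=2$ and large $T$. They leave open whether their analysis extends to $\eta K/\gamma>1/2$.

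The algorithm LB-Prod of \citet{zimmert2024} has regret $O(\sqrt{KT\ln T})$ for a suitable constant $\eta$. When $K=2$, it multiplies the weight of the drawn arm $i$ by $1-\eta\ell_{t,i}(1-\pi_{t,i})^2/(\pi_{t,1}^2+\pi_{t,2}^2)$. This is \eqref{eq:wsu} with
\[
\gamma_t=0,\qquad \eta_t=\frac{\eta\,\pi_{t,1}\pi_{t,2}}{\pi_{t,1}^2+\pi_{t,2}^2}.
\]
The assumption $K\ge3$ in Theorem~\ref{thm:adaptive} below is therefore necessary for history-dependent learning rates.

\section{Regret lower bounds for WSU-UX}

\subsection{Potential analysis view}

When $\eta$ is constant, the increments of $\eta^{-1}\ln\pi_{t,i}$ add up to the regret against arm $i$, apart from second-order terms. When $\eta_t$ depends on the history, the increments of $\ln\pi_{t,i}$ only give a regret weighted by $\eta_t$, and the learner controls the weights.

We use potentials that are supermartingales for \emph{every} value of $\eta_t$. They are geometric means in which the drifts of the factors cancel.

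\begin{lemma}\label{lem:holder}
Let $V^{(1)}_t,\dots,V^{(d)}_t$ be bounded nonnegative adapted processes, and let $w_j>0$ with $\sum_jw_j\le1$. Suppose that $\E_tV^{(j)}_{t+1}\le V^{(j)}_te^{g_j}$ for $\F_t$-measurable $g_j$ with $\sum_jw_jg_j\le0$. Then $U_t=\prod_j(V^{(j)}_t)^{w_j}$ satisfies $\E_tU_{t+1}\le U_t$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $\E_tU_{t+1}\le\prod_j(\E_tV^{(j)}_{t+1})^{w_j}\le U_t\exp(\sum_jw_jg_j)$.
\end{proof}

\subsection{Main results}

\begin{theorem}[Constant hyperparameters]\label{thm:constant}
Let $2\le K\le T$, and run \eqref{eq:wsu} with constants $0<\gamma\le1$ and $0<\eta\le\gamma/K$. Then $\R_T\gtrsim\min\{T,\rho\}$, and the best such pair attains this order. Moreover, whenever $\eta T\ge80\ln T$,
\begin{equation}\label{eq:pointwise}
\R_T\asymp\min\Bigl\{T,\ \frac{\ln K}{\eta}+\gamma T+\frac{\eta KT}{\gamma}\Bigr\}.
\end{equation}
\end{theorem}

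\begin{theorem}[Arbitrary tuning]\label{thm:adaptive}
Let $2\le K\le T$.
\begin{enumerate}
\item[(a)] If $K\ge3$, every unbiased WSU algorithm has $\R_T\gtrsim\min\{T,\lambda^{2/3}\rho\}$.
\item[(b)] Suppose that $K\ge3$ and $(\gamma_t)$ is scheduled, or that $K=2$ and both $(\eta_t)$ and $(\gamma_t)$ are scheduled. Then every unbiased WSU algorithm has $\R_T\gtrsim\min\{T,\lambda^{1/3}\rho\}$.
\item[(c)] There are a constant $\gamma$ and an increasing schedule $(\eta_t)$ for which \eqref{eq:wsu} is incentive-compatible and has $\R_T\le24\lambda^{1/3}\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Unknown horizon]\label{thm:anytime}
Fix $K\ge3$. Every unbiased WSU algorithm that does not depend on $T$ has
\[
\limsup_{T\to\infty}\frac{\ln\R_T}{\ln T}=1.
\]
\end{theorem}

\citet{freeman2020} handle an unknown horizon by the doubling trick. A restart violates Definition~\ref{def:class}, so there is no conflict: Theorem~\ref{thm:anytime} says that tuning cannot replace the restarts.

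Theorem~\ref{thm:constant} is proved in Appendix~\ref{app:constant}, and Theorem~\ref{thm:adaptive}(c) in Appendix~\ref{app:upper}. The rest of the main text proves the other lower bounds, for an arbitrary unbiased WSU algorithm.

\subsection{High-level proof}

Say that a set of arms has \emph{depth} $D$ if its weight is at most $e^{-D}$. The adversary first pushes an arm to a large depth, and then makes it slightly better than all others. The first stage must be short, since the learner may gain on that arm in each of its rounds.

To keep it short, we use the learner's own regret guarantee, which forces it to move its weight to the best arms.

\begin{lemma}\label{lem:force}
Let $\emptyset\ne X\subsetneq[K]$ and $\theta\in(0,1]$. Fix any losses before round $m$. Suppose that in rounds $m,\dots,m+n-1\le T$, the arms in $X$ have loss $0$ and all others have loss at least $\theta$. Then some deterministic $m'\in[m,m+n-1]$ satisfies
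\[
\E[1-\pi_{m'}(X)]\le\frac{K}{K-|X|}\cdot\frac{\R_T+m-1}{\theta n}.
\]
\end{lemma}

\begin{proof}
The regret against an arm in $X$ is at least $-(m-1)+\theta\sum_{t=m}^{m+n-1}\E[1-\tp_t(X)]$. Also $1-\tp_t(X)\ge\frac{K-|X|}{K}(1-\pi_t(X))$ for every value of $\gamma_t$. Take the round with the smallest expectation.
\end{proof}

A single learning rate serves all arms. So a learner that responds to a small gap $\theta$ must respond about $1/\theta$ times as strongly to a gap of $1$. This is where the third arm enters.

\begin{claim}[Amplification of depth]\label{cl:amplify}
Let $X,Y,Z$ partition $[K]$ into nonempty sets, and let $0<\theta\le1/8$ and $D>0$. Fix any losses before round $m$. In rounds $m,\dots,m'-1$, give loss $0$ to $X$, loss $\theta$ to $Y$, and loss $1$ to $Z$. Then
\[
\Pr\bigl(\pi_{m'}(Z)>e^{-D/(4\theta)}\bigr)\le\Pr\bigl(\pi_m(X)>e^{-D}\bigr)+8\,\E\pi_m(Z)+2\,\E[1-\pi_{m'}(X)]+2e^{-D/6}.
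\]
\end{claim}

The next claim says that a deep arm cannot be brought back without costly exploration. Its hypothesis is that the losses before round $m\le T$ have been chosen so that, for an arm $b$ and a possibly empty set $Y\subseteq[K]\setminus\{b\}$,
\begin{equation}\label{eq:deep}
\Pr(\pi_{m,b}\le e^{-D})\ge\tfrac14,\qquad \E\pi_m(Y)\le\tfrac1{100},\qquad D\ge100\ln T .
\end{equation}

\begin{claim}[Cost of recovery]\label{cl:recover}
Let $T\ge2$, assume \eqref{eq:deep}, and put $N=\R_T+m$. Then
\[
N\ge\frac{T}{640}\min\Bigl\{1,\sqrt{KD/\Gamma}\Bigr\}.
\]
Here we may take $\Gamma=2KN/|Y|$ if $Y\neq\emptyset$, and we may take $\Gamma=2\R_T$ if $(\gamma_t)$ is scheduled.
\end{claim}

\begin{claim}[Logarithmic depth is reached quickly]\label{cl:reach}
Let $2\le K\le T$. If $K=2$, assume that $(\eta_t)$ and $(\gamma_t)$ are scheduled. Then either $\R_T\gtrsim\lambda T$, or \eqref{eq:deep} can be arranged with $D=100\ln T$, $|Y|=K-2$ and $m\lesssim\R_T/\lambda$.
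\end{claim}

\subsubsection{Proof of Theorem~\ref{thm:adaptive}(a) and (b)}

If $\R_T\gtrsim\lambda T$, we are done by \eqref{eq:basic}. Otherwise apply Claim~\ref{cl:recover} to the losses of Claim~\ref{cl:reach}, so that $N\lesssim\R_T/\lambda$. If the minimum in Claim~\ref{cl:recover} equals $1$, then again $\R_T\gtrsim\lambda T$. In the remaining case $N^2\Gamma\gtrsim KT^2\ln T=\rho^3/\lambda$, and hence
\[
\R_T^2\,\Gamma\gtrsim\lambda\rho^3 .
\]
For (b), take $\Gamma=2\R_T$ to get $\R_T^3\gtrsim\lambda\rho^3$. For (a), take $\Gamma=2KN/(K-2)\le6N\lesssim\R_T/\lambda$ to get $\R_T^3\gtrsim\lambda^2\rho^3$. \qed

\subsubsection{Proof of Theorem~\ref{thm:anytime}}

We apply Claim~\ref{cl:amplify} repeatedly, rotating the roles of three groups of arms. Each application nearly preserves the ratio of depth to elapsed time. The depth therefore becomes almost linear in time.

Since $\R_T\le T$, it suffices to refute $\R_T=O(T^\alpha)$ for each $\alpha\in(0,1)$. Assume this bound, and fix an integer $k\ge1$ with $\alpha^k<2/\alpha-2$. All asymptotics below are as $s\to\infty$, with constants depending on $K$, $k$ and the assumed bound. Put $n_j=\lceil s^{\alpha^{-j}}\rceil$ for $0\le j\le k+1$, and for $1\le j\le k$ put
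\[
\theta_j=\frac{n_{j-1}\ln s}{n_j},\qquad D_0=\frac{1-\alpha}{2}\ln s,\qquad D_j=\frac{D_{j-1}}{4\theta_j}.
\]
Then $\theta_j\to0$, $D_j\to\infty$ and $\R_{2n_j}=O(n_{j-1})$.

For $j=0,\dots,k$ we construct a round $m_j\le2n_j$, losses before that round, and a partition $(X_j,Y_j,Z_j)$ into nonempty sets, such that
\begin{equation}\label{eq:induction}
\E[1-\pi_{m_j}(X_j)]=o(1),\qquad \Pr\bigl(\pi_{m_j}(Z_j)>e^{-D_j}\bigr)=o(1).
\end{equation}
For $j=0$, take any such partition, and give loss $0$ to $X_0$ and loss $1$ to the other arms. Lemma~\ref{lem:force} with horizon $n_0$ gives $m_0\le n_0$ with $\E[1-\pi_{m_0}(X_0)]=O(s^{\alpha-1})$. Markov's inequality then gives \eqref{eq:induction}.

For $j\ge1$, set $(X_j,Y_j,Z_j)=(Z_{j-1},X_{j-1},Y_{j-1})$. From round $m_{j-1}$ on, give these sets the losses $0$, $\theta_j$ and $1$. Lemma~\ref{lem:force}, with $n=n_j$ and horizon $2n_j$, gives $m_j\le2n_j$ with
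\[
\E[1-\pi_{m_j}(X_j)]=O\Bigl(\frac{n_{j-1}}{\theta_jn_j}\Bigr)=O(1/\ln s).
\]
Apply Claim~\ref{cl:amplify} with $m=m_{j-1}$, $m'=m_j$ and $D=D_{j-1}$. The first two terms on its right side are $o(1)$ by the induction hypothesis. The third is $o(1)$ by the last display, and the fourth because $D_{j-1}\to\infty$. This proves \eqref{eq:induction}.

The final depth is
\[
D_k=\frac{D_0\,n_k}{n_0(4\ln s)^k}=n_k^{1-\alpha^k+o(1)}.
\]
For large $s$, condition \eqref{eq:deep} thus holds with $T=n_{k+1}$, $m=m_k$, $D=D_k$, $Y=Y_k$ and any $b\in Z_k$. In Claim~\ref{cl:recover} we have $N=O(n_k)=o(T)$ and $\Gamma\le2KN$, so $N^3\gtrsim T^2D_k$. Comparing exponents of $n_k$ gives $3\ge2/\alpha+1-\alpha^k$. This contradicts the choice of $k$. \qed

\section{Showing the claims}

We use the maximal inequality: a nonnegative supermartingale with initial mean $u$ ever exceeds a level $v>0$ with probability at most $u/v$.

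\subsection{Proof of Claim~\ref{cl:amplify}}

Write $x_t=\pi_t(X)$ and $z_t=\pi_t(Z)$, and let $\sigma$ be the first $t\ge m$ with $z_t>1/8$. Since $Z$ has loss $1$, the maximal inequality gives $\Pr(\sigma\le m')\le8\,\E z_m$.

For $m\le t<\min\{\sigma,m'\}$ we have $\ip{\pi_t}{\ell_t}\le\theta+z_t\le1/4$. So \eqref{eq:mean} gives
\begin{align*}
\E_tx_{t+1}&\le x_t\,e^{\eta_t(\theta+z_t)},\\
\E_tz_{t+1}&\le z_t\bigl(1-\tfrac34\eta_t\bigr)\le z_t\,e^{-3\eta_t/4},\\
\E_t[1+2z_{t+1}]&\le1+2z_t-\tfrac32\eta_tz_t\le(1+2z_t)\,e^{-\eta_tz_t},
\end{align*}
where the last step uses $1+2z_t\le3/2$. Apply Lemma~\ref{lem:holder} with weights $1/3$, $2\theta/3$ and $1/3$. The weighted sum of the exponents is $\frac{\eta_t}{3}(\theta+z_t-\frac32\theta-z_t)\le0$. Hence
\[
U_t=\bigl(x_t\,z_t^{2\theta}\,(1+2z_t)\bigr)^{1/3},
\]
stopped at $\min\{\sigma,m'\}$, is a supermartingale.

If $x_m\le e^{-D}$, then $U_m\le(3e^{-D})^{1/3}$. If $x_{m'}\ge1/2$ and $z_{m'}>e^{-D/(4\theta)}$, then $U_{m'}\ge(e^{-D/2}/2)^{1/3}$. By Markov's inequality, conditionally on $\F_m$,
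\[
\Pr\bigl(x_m\le e^{-D},\ \sigma>m',\ x_{m'}\ge\tfrac12,\ z_{m'}>e^{-D/(4\theta)}\bigr)\le(6e^{-D/2})^{1/3}\le2e^{-D/6}.
\]
Finally, $\Pr(x_{m'}<1/2)\le2\,\E[1-x_{m'}]$. A union bound completes the proof. \qed

\subsection{Proof of Claim~\ref{cl:recover}}

We may assume $m\le T/2$. Put $\varepsilon=\frac1{16}\min\{1,\sqrt{KD/\Gamma}\}$. From round $m$ on, give loss $1$ to $Y$, independent Bernoulli$(1/2-\varepsilon)$ losses to $b$, and loss $1/2$ to the remaining arms. Let $P_\varepsilon$ and $\E^\varepsilon$ refer to this environment. Let $P_0$ refer to the same environment with Bernoulli$(1/2)$ losses for $b$.

\paragraph{Exploration is limited.}
Let $\mu$ be the mean loss vector under $P_\varepsilon$ from round $m$ on. The first $m-1$ rounds contribute at least $-m$ to the regret against $b$, so
\begin{equation}\label{eq:N}
N\ge\E^\varepsilon\sum_{t=m}^T\bigl(\ip{\tp_t}{\mu}-\mu_b\bigr).
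\end{equation}
Each summand is at least $\varepsilon(1-\tp_{t,b})$. It is also at least $\tp_t(Y)/2\ge\gamma_t|Y|/(2K)$. By the second bound, or by \eqref{eq:basic} in the scheduled case, $\E^\varepsilon\sum_{t=m}^T\gamma_t\le\Gamma$.

\paragraph{Recovery is very unlikely under $P_0$.}
Write $p_t=\pi_{t,b}$ and $y_t=\pi_t(Y)$. Let $\tau$ be the first $t\in[m,T]$ with $p_t>1/T$ or $y_t>1/4$, and let $\tau=T+1$ if there is none. Define
\[
H=\{p_m\le e^{-D},\ \tau\le T,\ p_\tau>1/T\}\in\F_\tau .
\]
Under $P_0$, the mean loss of $\pi_t$ is $(1+y_t)/2$. For $m\le t<\tau$, \eqref{eq:mean} and $y_t\le1/4$ give
\[
\E_tp_{t+1}\le p_t\,e^{\eta_ty_t/2},\qquad
\E_t[1+2y_{t+1}]=1+2y_t-\eta_ty_t(1-y_t)\le(1+2y_t)\,e^{-\eta_ty_t/2}.
\]
By Lemma~\ref{lem:holder}, the process $\sqrt{p_t(1+2y_t)}$ stopped at $\tau$ is a $P_0$-supermartingale. On $H$ it starts at or below $\sqrt{3e^{-D}}$ and ends above $T^{-1/2}$. Hence
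\[
P_0(H)\le\sqrt{3Te^{-D}}\le e^{-D/3}.
\]

\paragraph{Recovery is unlikely under $P_\varepsilon$.}
We use the standard change of measure, which follows from the chain rule and data processing for relative entropy \citep[Lemma~1]{kaufmann2016}. The two environments differ only in the losses of $b$ from round $m$ on. So, with $\kl$ denoting binary relative entropy,
\[
\kl\bigl(P_\varepsilon(H),P_0(H)\bigr)\le\kl\bigl(\tfrac12-\varepsilon,\tfrac12\bigr)\;\E^\varepsilon\bigl|\{m\le t<\tau:I_t=b\}\bigr| .
\]
We have $\kl(\frac12-\varepsilon,\frac12)\le4\varepsilon^2$, and $\tp_{t,b}\le1/T+\gamma_t/K$ for $m\le t<\tau$. The right side is therefore at most $4\varepsilon^2(1+\Gamma/K)\le(1+D)/64$. Since $\kl(u,v)\ge u\ln(1/v)-\ln2$ and $D\ge100\ln2$,
\[
P_\varepsilon(H)\le\frac{(1+D)/64+\ln2}{D/3}\le\frac1{10}.
\]

\paragraph{Conclusion.}
Under $P_\varepsilon$, the process $y_t$ is a supermartingale, so it exceeds $1/4$ with probability at most $1/25$. Thus
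\[
P_\varepsilon(\tau=T+1)\ge\tfrac14-\tfrac1{10}-\tfrac1{25}>\tfrac1{10}.
\]
On this event, $\tp_{t,b}\le\max\{1/T,1/K\}\le1/2$ in each of the at least $T/2$ rounds from $m$ to $T$. Now \eqref{eq:N} gives $N\ge\varepsilon T/40$. \qed

\subsection{Proof of Claim~\ref{cl:reach}}

Write $R=\R_T$, and recall that $R\ge1/2$.

\paragraph{Three or more arms.}
Put $C=10^7$, $\theta=\lambda/400$, $n_0=\lceil CR\rceil$ and $n_1=\lceil C^2R/\theta\rceil$. Then $n_0+n_1\lesssim R/\lambda$. If $n_0+n_1>T$, the first alternative of the claim holds, so assume otherwise.

First give loss $0$ to arm $1$ and loss $1$ to all others. Lemma~\ref{lem:force} gives $m_0\le n_0$ with $\E[1-\pi_{m_0,1}]\le2/C$. Hence some arm $a\ne1$ has
\[
\E\pi_{m_0,a}\le\frac{2}{C(K-1)}\le\frac3{CK}.
\]
Choose any $b\notin\{1,a\}$, and note that $\E\pi_{m_0,b}\le2/C$.

From round $m_0$ on, give loss $0$ to $X=\{a\}$, loss $\theta$ to $Y=[K]\setminus\{a,b\}$, and loss $1$ to $Z=\{b\}$. Lemma~\ref{lem:force} gives $m\le n_0+n_1$ with
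\[
\E\pi_m(Y)\le\E[1-\pi_{m,a}]\le\frac32\cdot\frac{R+CR}{C^2R}\le\frac3C .
\]
Apply Claim~\ref{cl:amplify} between rounds $m_0$ and $m$ with depth $12+\ln K$. Since $(12+\ln K)/(4\theta)\ge100\ln T$, Markov's inequality gives
\[
\Pr(\pi_{m,b}>T^{-100})\le\frac{3e^{12}}{C}+\frac{16}{C}+\frac6C+2e^{-2}<\frac34 .
\]
This is \eqref{eq:deep}.

\paragraph{Two arms with scheduled rates.}
Let $n=\lfloor4R\rfloor+1$ and $p_t=\pi_{t,2}$. We first show that $\sum\eta_t>1$ over every window of $n$ consecutive rounds in $[T]$. Suppose that a window violates this. Use zero losses before it and losses $(0,1)$ inside it. By \eqref{eq:mean}, $\E p_t=1/2$ at the start of the window, and $\E p_{t+1}\ge\E p_t-\eta_t/4$ inside it. So $\E p_t\ge1/4$ throughout the window, and hence also $\E\tp_{t,2}\ge1/4$. The regret is then at least $n/4>R$, a contradiction.

Put $k=\lceil420\ln T\rceil$ and $m=kn+1\lesssim R/\lambda$. If $m>T$, the first alternative holds. Otherwise use losses $(0,1)$ before round $m$, and let $\sigma$ be the first $t$ with $p_t>3/4$. The maximal inequality gives $\Pr(\sigma>m)\ge1/3$. For $t<\min\{\sigma,m\}$ we have $\E_tp_{t+1}\le e^{-\eta_t/4}p_t$. Since the $\eta_t$ are deterministic,
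\[
\E\bigl[p_m\mathbf 1[\sigma>m]\bigr]\le e^{-k/4}\le T^{-105}.
\]
Markov's inequality yields $\Pr(p_m\le T^{-100})\ge1/3-T^{-5}\ge1/4$. This is \eqref{eq:deep} with $b=2$ and $Y=\emptyset$. \qed

\appendix

\section{Constant hyperparameters}\label{app:constant}

We prove the lower bounds in Theorem~\ref{thm:constant}. The upper bounds are in Appendix~\ref{app:upper}.

\subsection{Trivial cases}

By \eqref{eq:basic}, $\R_T\ge\gamma T/2$. This proves both lower bounds if $\gamma>1/2$. From now on assume $\gamma\le1/2$, so that $\eta\le1/4$.

Give loss $0$ to arm $1$ and loss $1$ to all others. By \eqref{eq:mean}, $\E\pi_{t,1}\le e^{\eta(t-1)}/K$. So $\E\tp_{t,1}\le K^{-1/2}<3/4$ whenever $t-1\le\ln K/(2\eta)$. Hence
\begin{equation}\label{eq:slow}
\R_T\ge\frac14\min\Bigl\{T,\frac{\ln K}{2\eta}\Bigr\}.
\end{equation}
If $\eta T<80\ln T$, this gives $\R_T\gtrsim\lambda T\gtrsim\min\{T,\rho\}$.

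\subsection{Non-trivial case}

Assume $\eta T\ge80\ln T$, which implies $T\ge200$. We show that $\R_T\gtrsim\eta KT/\gamma$. Together with \eqref{eq:slow} and $\R_T\ge\gamma T/2$, this gives the lower bound in \eqref{eq:pointwise}. The three summands there have product $\rho^3$, so $\R_T\gtrsim\min\{T,\rho\}$ follows from the AM--GM inequality.

Let $n=\lfloor T/5\rfloor$. In rounds $t\le n$, arm $1$ has loss $1/2$ and all others have loss $0$. In later rounds, arm $1$ has loss $0$ and all others have loss $1$. Write $p_t=\pi_{t,1}$ and $\xi_t=\eta(\hat\ell_{t,1}-\ip{\pi_t}{\hat\ell_t})$, so that $p_{t+1}=p_t(1-\xi_t)$.

\paragraph{Arm $1$ recovers.}
For $t\le n$,
\[
\xi_t=\frac{\eta(1-p_t)}{2\tp_{t,1}}\mathbf 1[I_t=1]\in[0,\tfrac12].
\]
Hence $p_t\le1/2$ and $\E_t\xi_t\in[\eta/4,\eta/2]$. From $1/(1-\xi_t)\le1+2\xi_t$ we get $\E[1/p_{n+1}]\le Ke^{\eta n}$.

For $t>n$, we have $0\le-\xi_t\le\eta/(1-\gamma)\le1$ and $\E_t[-\xi_t]=\eta(1-p_t)$. From $1/(1+u)\le1-u/2$ on $[0,1]$ we get
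\[
\E_t[1/p_{t+1}-1]\le(1-\eta/2)(1/p_t-1).
\]
It follows that
\[
\E[1/p_{T+1}]\le1+Ke^{\eta n-\eta(T-n)/2}\le1+Ke^{-\eta T/5}\le2.
\]
By Jensen's inequality, $\E\ln(p_{T+1}/p_1)\ge\ln(K/2)\ge0$.

\paragraph{The second moment is large.}
For $t\le n$ we have $\E p_t\le e^{-\eta(t-1)/4}/K$. If also $t-1\ge T/20$, this is at most $1/(KT)\le\gamma/K$, because $\gamma\ge\eta\ge1/T$. There are at least $T/10$ such rounds. In each of them $\E\tp_{t,1}\le2\gamma/K$, so Jensen's inequality gives
\[
\E\xi_t^2\ge\frac{\eta^2}{16}\,\E\frac1{\tp_{t,1}}\ge\frac{\eta^2K}{32\gamma}.
\]

\paragraph{Conclusion.}
We have $\ln(1-\xi_t)\le-\xi_t$ in all rounds, and $\ln(1-\xi_t)\le-\xi_t-\xi_t^2/2$ for $t\le n$. Summing and using $\E\ln(p_{T+1}/p_1)\ge0$,
\[
\E\sum_{t=1}^T\bigl(\ip{\pi_t}{\ell_t}-\ell_{t,1}\bigr)=-\frac1\eta\,\E\sum_{t=1}^T\xi_t\ge\frac1{2\eta}\sum_{t\le n}\E\xi_t^2\ge\frac{\eta KT}{640\gamma}.
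\]
Arm $1$ has the smallest total loss, so uniform play has nonnegative regret against it. The regret of $\tp_t$ is therefore at least $1-\gamma\ge1/2$ times the last bound. \qed

\section{Potential analysis and upper bounds}\label{app:upper}

The next lemma is the analysis of \citet{freeman2020}, keeping the negative term that an increasing learning rate produces.

\begin{lemma}\label{lem:upper}
Run \eqref{eq:wsu} with a constant $\gamma\le1/2$ and a schedule $0<\eta_0\le\eta_1\le\dots\le\eta_T\le\gamma/(2K)$, where $\eta_0$ is used only in the bound. The expected regret against any arm $i$ is at most
\[
\gamma T+\frac{\ln K}{\eta_0}+\sum_{t=1}^T\E\Bigl[\frac{3\eta_t}{\tp_{t,i}}-\Bigl(\frac1{\eta_{t-1}}-\frac1{\eta_t}\Bigr)\ln\frac1{\pi_{t,i}}\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\zeta_t=\hat\ell_{t,i}-\ip{\pi_t}{\hat\ell_t}$. Then $\eta_t\zeta_t\le1/2$, and $\ln(1-u)\ge-u-u^2$ for $u\le1/2$. Hence
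\[
-\zeta_t\le\frac{\ln\pi_{t+1,i}-\ln\pi_{t,i}}{\eta_t}+\eta_t\zeta_t^2 .
\]
We have $\E_t[-\zeta_t]=\ip{\pi_t}{\ell_t}-\ell_{t,i}$. Since $\pi_{t,j}\le2\tp_{t,j}$, we also have
\[
\E_t\zeta_t^2\le\frac1{\tp_{t,i}}+\sum_j\frac{\pi_{t,j}^2}{\tp_{t,j}}\le\frac3{\tp_{t,i}}.
\]
Summation by parts gives
\[
\sum_{t=1}^T\frac{\ln\pi_{t+1,i}-\ln\pi_{t,i}}{\eta_t}=\frac{\ln\pi_{T+1,i}}{\eta_T}+\frac{\ln K}{\eta_0}+\sum_{t=1}^T\Bigl(\frac1{\eta_{t-1}}-\frac1{\eta_t}\Bigr)\ln\pi_{t,i}.
\]
Finally, use $\ln\pi_{T+1,i}\le0$ and $\ip{\tp_t-\pi_t}{\ell_t}\le\gamma$.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:constant}}

If $\gamma\le1/2$ and $\eta K/\gamma\le1/2$, Lemma~\ref{lem:upper} gives $\R_T\le\gamma T+\ln K/\eta+3\eta KT/\gamma$. Otherwise $\R_T\le T\le2(\gamma T+\eta KT/\gamma)$. This proves the upper bound in \eqref{eq:pointwise} for all pairs allowed in the theorem. If $\rho\le T$, the pair $\eta=\ln K/\rho$, $\gamma=\rho/T$ is allowed and makes each of the three summands equal to $\rho$. If $\rho>T$, use $\R_T\le T$. \qed

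\subsection{Proof of Theorem~\ref{thm:adaptive}(c)}

Let $r=\lambda^{1/3}\rho$, so that $r^3=KT^2\ln^2K/\ln T$. If $r>T/24$, any schedule allowed by Lemma~\ref{lem:upper} has $\R_T\le T<24r$. Otherwise set
\[
\gamma=\frac{12r}{T}\le\frac12,\qquad \eta=\frac{\ln K}{r},\qquad \eta_t=\frac{\eta}{2-t/T}\quad(0\le t\le T).
\]
Then $1/\eta_{t-1}-1/\eta_t=1/(\eta T)$, and direct substitution gives
\begin{equation}\label{eq:balance}
\frac{\eta K}{\gamma}=\frac{\ln T}{12\,\eta T}=\frac{r}{12\lambda T}.
\end{equation}
This ratio is at most $1/2$. Indeed, if $K\ge\sqrt T$, then $r\le T/24\le\lambda T$. If $K<\sqrt T$, then
\[
\Bigl(\frac r{\lambda T}\Bigr)^3=\frac{K\ln^2T}{T\ln K}\le\frac{\ln^2T}{\sqrt T\ln2}\le4 .
\]
So Lemma~\ref{lem:upper} applies. Consider the bracket in its bound. If $\pi_{t,i}<T^{-1/4}$, the bracket is at most $3\eta K/\gamma-\ln T/(4\eta T)$, which is $0$ by \eqref{eq:balance}. Otherwise $\tp_{t,i}\ge T^{-1/4}/2$, and the bracket is at most $6\eta T^{1/4}$. Hence
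\[
\R_T\le12r+2r+6\eta T^{5/4}.
\]
Using $\ln T\le(8/e)T^{1/8}$,
\[
\frac{\eta T^{5/4}}{r}=\frac{\ln^{2/3}T}{T^{1/12}(K^2\ln K)^{1/3}}\le\frac{(8/e)^{2/3}}{(4\ln2)^{1/3}}<\frac32 .
\]
Thus $\R_T\le23r$.

It remains to check incentive compatibility. All weights stay positive, and the rates do not depend on the reports. For the selected expert $i$, the probability $\tp_{t+1,i}$ is an affine function of the loss of its report, with slope $-(1-\gamma)\eta_t\pi_{t,i}(1-\pi_{t,i})/\tp_{t,i}<0$. Squared loss is strictly proper, so reporting its belief is the expert's unique best response. \qed

\end{document}
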